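# Quantized Distributed Optimization over Directed Networks with Arbitrary Delays: Keeping the Smallest Piece Removes the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-time algorithms of Rikos et al. for quadratic costs, a node splits an integer into nearly equal pieces, keeps a smallest one, and forwards the others at random. We ask whether it matters which piece is kept, and we show that it is decisive. Let $H$ be the maximal hitting time of the network, $\bar\alpha$ the mean curvature of the $n$ local costs, and $\Delta$ the spread of their minimizers. On every strongly connected digraph, under every adaptive schedule of delays at most $B$, the algorithm converges in $O(\bar\alpha\Delta BH\log(2n\bar\alpha))$ expected steps. No mixing time appears. For bounded data, this is tight up to the logarithm on every digraph. On the directed ring, the whole product $\bar\alpha\Delta Bn$ is needed. If the kept piece is instead chosen without bias, or by any fixed proper mixture of "smallest" and "largest", constant delays can force $\exp(\Omega(n^{1/6}))$ steps. Even without delays, keeping the smallest piece takes $\Theta(n)$ steps on the ring for bounded data, whereas unbiased rounding and real-valued ratio consensus need essentially $n^2$.

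## I. Introduction

Minimizing a sum of scalar quadratic costs over a network amounts to computing a weighted average. Rikos, Grammenos, Kalyvianaki, Hadjicostis, Charalambous, and Johansson [1] do this with integer messages over directed links, in finite time, and in the presence of processing delays. Their splitting rule comes from [2], and related versions serve in recent algorithms for open networks [3] and accelerated optimization [4].

The rule has an asymmetry: when the pieces are unequal, the node keeps a smallest one. The analysis of [1] does not exploit this choice. Its time bound is exponential in the diameter, and it requires random delays that take their maximal value with positive probability. Quantization is treated there as a price paid in running time. We show that this particular quantization can save time, and that it protects the algorithm against delays.

**Main Contributions.**

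- We bound the convergence time by the hitting time, for all digraphs, weights, and bounded delay schedules (Theorem 1). The bound is polynomial in $n$ on all balanced digraphs.
- When the optimum is not close to an integer, we replace the hitting time by a Cesàro mixing time (Theorem 2). On regular expanders, this gives $O(B\log^2 n)$ steps for bounded data.
- We give matching lower bounds (Theorem 3). In particular, under delays, multiplying all costs by a constant can multiply the running time by that constant. A small change to the algorithm removes this effect (Corollary 1).
- We prove that the one-sided choice is responsible for both the speed and the tolerance of delays (Theorem 4).

Earlier bounds for quantized gossip [5], [6] use meeting times on undirected graphs. The discrete load balancing analysis of [7] uses unbiased rounding and aims to match the spectral bound of the real-valued process. Rounding down is studied in [8] for a scheme that does not conserve the sum, and delays are left open there. When only three consecutive values occur, our process resembles parking and two-type annihilation [9], [10], where hitting times arise naturally. The difficulty here is that there are many levels, and the largest and smallest values may both be moving or both be at rest. We use the token picture of [1], [2], with an order-preserving labeling in the spirit of [7].

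**Paper Organization.** Sections II and III fix the notation and the problem. Section IV states the algorithm and the results. Section V gives an application and a comparison, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. Notation and Preliminaries

**Notation.** We write $x^+=\max\{x,0\}$. "With high probability" means with probability tending to one as $n\to\infty$.

**Network Preliminaries.** The digraph $(\mathcal V,\mathcal E)$ has $n\ge2$ nodes and diameter $D$. The random walk $P$ moves from $j$ to a uniformly chosen element of the set consisting of $j$ and its out-neighbors. Let $H$ be the largest expected time for this walk to go from one node to another.

Fix an integer $Z\ge 2n$. Consider $Z$ independent walks $X_0,X_1,\dots$, and the least $t$ for which every walk has visited every node among $X_0,\dots,X_{t-1}$. Let $\mathcal C$ be the largest expectation of this $t$ over starting positions. A walk misses a given node during $i\lceil2H\rceil$ moves with probability at most $2^{-i}$. A union bound therefore gives
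$$\mathcal C=O(H\log Z).$$

The *ring* has nodes $\mathbb Z_n$ and edges $j\to j+1$. On it, $H=2(n-1)$, and a Chernoff bound gives $\mathcal C=O(n+\log Z)$. Its mixing time is of order $n^2$.

If all in-degrees equal the corresponding out-degrees, then $H\le D(|\mathcal E|+n)$. Indeed, the mean time between traversals of an edge is then $|\mathcal E|+n$, which bounds the hitting time from its head to its tail.

## III. Problem Formulation

Node $j$ knows the cost $f_j(x)=\frac12\alpha_j(x-\rho_j)^2$, where $\alpha_j\ge1$ and $\rho_j$ are integers. The sum of the costs is minimized at
$$x^*=\frac{\sum_j\alpha_j\rho_j}{\sum_j\alpha_j}.$$
We set
$$\bar\alpha=\frac1n\sum_j\alpha_j,\qquad Z=2n\bar\alpha,\qquad \Delta=\max_j\rho_j-\min_j\rho_j .$$
The data are called *bounded* if $\bar\alpha$ and $\Delta$ are $O(1)$.

**Assumption 1.** The digraph is strongly connected.

**Assumption 2.** A message sent to an out-neighbor at step $k$ is available at step $k+d$, where $1\le d\le B$. The delay $d$ may depend on the entire history, including the contents and destinations of the messages just sent. What a node addresses to itself is available at step $k+1$.

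The synchronous algorithm of [1] corresponds to $B=1$. The update equations of its asynchronous algorithm correspond to $B=\mathcal B+1$.

## IV. Quantized Distributed Solution

### A. The Algorithm

We allow node $j$ to keep $r_j$ pieces, where $1\le r_j\le\alpha_j$. The iteration of [1] is the case $r_j=1$. Put $R=\sum_jr_j$ and $\kappa=Z/R\ge2$, so that $\kappa=2\bar\alpha$ in [1].

**Algorithm 1.**

**Step 1. Initialization.** Node $j$ holds $2\alpha_j$ pieces of value $\rho_j$.

**Step 2. Splitting.** At each step $k=0,1,\dots$, node $j$ pools the pieces available to it. It replaces them by the same number of integers, with the same sum, that differ by at most one. It keeps $r_j$ smallest pieces and addresses each other piece independently according to $P(j,\cdot)$. All pieces sent over one edge in one step form one message.

The mean of the $Z$ pieces is always $x^*$. Their maximum never increases and their minimum never decreases. The *convergence time* $T$ is the first step after which all pieces, including those in transit, differ by at most one. Keeping largest pieces gives the same algorithm after a change of sign.

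**Step 3. Stopping.** Here the nodes use $D$ and $B$. Time is divided into periods of $(D+1)B$ steps. During the first $B$ steps of a period, each node records the largest and smallest pieces it produces and ignores old test messages. During the remaining $DB$ steps, the nodes run max- and min-consensus on these records, obtaining $M$ and $m$. If $M-m\le1$, they stop and output $(M+m)/2$.

Every piece is pooled at least once in any $B$ consecutive steps. Hence $m\le x^*\le M$, and the output is within $1/2$ of $x^*$. The test succeeds by step $T+2(D+1)B$, so it does not affect the order of the upper bounds below.

**Remark 1.** The test in [1] reads a single snapshot and can miss pieces in transit. With one $-1$ at a node, one $+1$ in transit, and zeros elsewhere, it settles on $-1$ although the mean is $0$. Step 3 avoids this by waiting out the delay bound, an idea used for real-valued consensus in [11].

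### B. Convergence under Arbitrary Delays

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\,T\le 4\kappa\Delta B\,\mathcal C .$$
*In particular, the iteration of [1] satisfies $\mathbb E\,T=O(\bar\alpha\Delta BH\log Z)$.*

*Proof.* See Appendix A.

The next bound uses time-averaged transition probabilities, as in the averaging rules of [12]. Suppose that an integer $t\ge1$ and a number $\eta\in(0,1]$ satisfy
$$\frac1t\sum_{s=0}^{t-1}P^s(i,j)\ \ge\ \eta\,\frac{r_j}{R}\qquad\text{for all }i,j. \tag{1}$$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (1), if $x^*$ is at distance $\theta>0$ from the integers, then*
$$\mathbb E\,T=O\!\left(\frac{Bt}{\eta}\Big(\Delta+\frac1\theta\Big)(\kappa+\log R)\right).$$

*Proof.* See Appendix B.

For $r_j=1$, one can take $t/\eta=O(1)$ on the complete digraph and $t/\eta=O(\log n)$ on regular expanders.

### C. Matching Lower Bounds

**Theorem 3.** *Let $r_j=1$ for all $j$.*

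*(a) On every strongly connected digraph there is an input with $\alpha_j=1$ and $\Delta=2$ such that, if all delays equal $B$, then $T\ge BH/4$ with probability at least $1/4$.*

*(b) On the ring with $n$ even, let $\alpha_j=\alpha$, $3\le\Delta\le n$, and $B\ge3\log_2(\alpha n)$. Deliver each message at the next multiple of $B$. There is an input of spread $\Delta$ such that $T\ge B\lfloor\alpha\Delta n/100\rfloor$ with probability at least $0.98$.*

*Proof.* See Appendix C.

Thus, for bounded data, the worst-case expected time on every digraph lies between $\Omega(BH)$ and $O(BH\log n)$. In the range of (b), with $\alpha\le2^n$, it is $\Theta(\alpha\Delta Bn)$.

### D. Keeping a Different Piece

Now let each node keep one piece, chosen by some other rule. Call the rule *$\gamma$-two-sided* if a piece that differs from all the others in its pool is kept with probability at most $1-\gamma$, whether it is the larger or the smaller value. Necessarily $\gamma\le1/2$.

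The *unbiased* rule, which keeps a uniformly random piece, is $\frac12$-two-sided. The rule that keeps a largest piece with probability $p$, and otherwise a smallest one, is $\min\{p,1-p\}$-two-sided.

**Theorem 4.** *There are inputs with $\alpha_j=1$ and $\Delta=2$ for which the following hold with high probability.*

*(a) On the ring with $n$ even and $B=1$, the unbiased rule has $T=\Omega(n^2/\log^3n)$.*

*(b) Fix $\gamma>0$. There are regular digraphs with $H\le2n$, and a schedule with $B=\lceil50/\gamma\rceil$, for which every $\gamma$-two-sided rule has $T\ge\exp(\Omega(n^{1/6}))$.*

*Proof.* See Appendix D.

On the digraphs in (b), the choices $p=0$ and $p=1$ take $O(n\log n)$ expected steps by Theorem 1. Every fixed $p\in(0,1)$ can be made to take superpolynomial time.

## V. Applications

### A. Global Model Aggregation

In the federated learning application of [1], the weights $\alpha_j$ are dataset sizes and the $\rho_j$ are finely quantized model parameters. Both $\bar\alpha$ and $\Delta$ can therefore be large. Keeping more pieces removes the factor $\bar\alpha$. Refining the quantizer in stages, as in [13], replaces $\Delta$ by the number of input bits.

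**Corollary 1.** *Suppose that $0\le\rho_j<2^b$, with $b$ known. With $r_j=\alpha_j$ and the input bits introduced one at a time, all nodes stop within $1/2$ of $x^*$ after $O(bB\mathcal C)$ expected steps.*

*Proof.* Here $\kappa=2$. Start with the leading bits of the $\rho_j$. Whenever Step 3 succeeds and bits remain, double all pieces. Pieces in transit are doubled on arrival, using a one-bit stage tag. Node $j$ also adds twice its next bit to each of its $\alpha_j$ kept pieces.

The mean is now the weighted average of the longer prefixes, and the spread is at most $4$. The proof of Theorem 1 applies from any configuration, so each stage takes $O(B\mathcal C)$ expected steps. ∎

### B. Comparison with Ratio Consensus

The real-valued counterpart of Algorithm 1 is ratio consensus, which converges under all bounded delays [14]. On the ring with unit weights, it starts from $(y_j,z_j)=(\rho_j,1)$. Each node keeps half of its pair, forwards half, and uses the estimate $y_j/z_j$. We record its behavior as a benchmark.

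**Proposition 1.** *Let $n\ge8$ be even, with $\rho_j=0$ on one half of the ring and $\rho_j=\Delta$ on the other. For $B=1$, some estimate has error at least $\Delta/4$ at every step $k\le n^2/25$. For $B\ge3$, there is a periodic schedule under which such an error occurs in every window of $B$ steps up to step $\frac12(3/2)^{Bn/2}$.*

*Proof.* See Appendix E.

The table gives worst-case times for unit weights and $\Delta\le8$. For ratio consensus, it gives the time until all errors stay below one.

| Rule | Ring, no delays | Suitable constant $B$ |
|---|---|---|
| Keep a smallest piece | $\Theta(n)$ | $O(H\log n)$ on every digraph, $\Theta(n)$ on the ring |
| Keep a uniform piece | $\Omega(n^2/\log^3n)$ | $\exp(\Omega(n^{1/6}))$ on digraphs with $H\le 2n$ |
| Ratio consensus | $\Omega(n^2)$ | $\exp(\Omega(n))$ on the ring |

## VI. Conclusions and Future Directions

Keeping a smallest piece makes large values travel relative to small ones, and no bounded delay schedule can cancel this relative motion. As a result, the algorithm of [1] needs no mixing time and can outperform real-valued averaging.

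Two questions remain open. The linear dependence on $\Delta$ is shown to be tight only for $\Delta\le n$, and we do not determine the worst case for larger spreads. Also, the schedule in Theorem 4(b) reads the messages, and we do not know whether a schedule fixed in advance can be as harmful.

## Appendix A: Proof of Theorem 1

Regard the pieces as values carried by $Z$ tokens. At node $j$, $r_j$ tokens are *residents* and never move. The remaining $N=Z-R\ge R$ tokens are *mobile*. Each mobile token has an independent $P$-walk as its itinerary, and it reads the next entry whenever it is pooled.

In each pool, list first the mobile tokens and then the residents, each class in order of decreasing old value. Hand out the new pieces along this list in nonincreasing order. Unread entries of the itineraries are independent of the past, so this realizes Algorithm 1.

Two tokens *meet* if they are in the same pool. Just after a meeting, a mobile value $u$ and a resident value $w$ satisfy
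$$w\le u\le w+1. \tag{2}$$

For an integer $c$, let $\delta_c$ be the decrease of $\sum(v-c)^+$ in one splitting, where the sum is over token values $v$. By conservation, it is also the decrease of $\sum(c-v)^+$.

**Lemma 1.** *The following hold in every splitting.*

*(i) We have $\delta_c\ge0$. At most $\delta_c$ mobile tokens pass from $>c$ to $\le c$, and at most $\delta_c$ residents pass from $<c$ to $\ge c$.*

*(ii) Suppose that all values are at most $M$. The number of tokens with value $M$ decreases by $\delta_{M-1}$. No resident acquires $M$, and the number of mobile tokens acquiring $M$ is at most the number of residents losing it.*

*(iii) Suppose that all values are at least $m$. Then (ii) holds with $m$ for $M$, with $\delta_{m+1}$ for $\delta_{M-1}$, and with the two classes exchanged.*

*Proof.* Let the pool have $z$ tokens, with $e=\sum(v-c)^+$ and $f=\sum(c-v)^+$ before splitting. Afterwards the first sum is $(e-f)^+$, so $\delta_c=\min\{e,f\}$.

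Before splitting, the mobile tokens above $c$ form an initial segment of the list, of length at most $\min\{e,z\}$. Afterwards, the tokens above $c$ are the first $\min\{z,(e-f)^+\}$ of the list. Hence at most $e-(e-f)^+=\delta_c$ mobile tokens fall to $c$ or below.

For (ii), the number of tokens with value $M$ is $\sum(v-M+1)^+$, and the new holders of $M$ form an initial segment of the list. If a resident acquired $M$, this segment would also contain all former holders, and the count would increase. If a mobile token acquires $M$, then all former mobile holders retain it. Since the count does not increase, (ii) follows.

Negating the values and reversing the list exchanges the two classes. This gives the remaining statements. ∎

An *epoch* is an interval of steps during which every mobile token meets every resident.

**Lemma 2.** *Let the extreme values be $m$ and $M$, with $M-m\ge2$. After $L=2\lceil\kappa\rceil+2$ consecutive epochs, at least one of them has disappeared.*

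*Proof.* Suppose that both survive. Trace a surviving value $M$ backwards using Lemma 1(ii). If its holder is a resident, that resident has held $M$ throughout. If its holder is mobile and acquired $M$ along the way, then at its last acquisition some resident lost $M$, having held it from the start.

Hence there is a step $s$ such that one fixed resident has value $M$ after every step before $s$, and one fixed mobile token has value $M$ after every step from $s$ on. Either interval may be empty. Likewise, there is a step $s'$ such that a fixed mobile token has value $m$ before $s'$, and a fixed resident has value $m$ from $s'$ on.

By (2), a resident with value $M$ and a mobile token with value $m$ cannot both retain these values through an epoch. So $\min\{s,s'\}$ is no later than the end of the first epoch. The same is true of a mobile token with value $M$ and a resident with value $m$, because $M-m\ge2$. So $\max\{s,s'\}$ is later than the first step of the last epoch. Throughout epochs $2,\dots,L-1$, one of two cases therefore holds.

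*Both values are on mobile tokens.* By (2), in each epoch every resident has value $m$ at some step and value at least $M-1$ at some step. In any two consecutive epochs, every resident therefore passes from $<M-1$ to $\ge M-1$.

*Both values are on residents.* By (2), in each epoch every mobile token has value $M$ at some step and value at most $m+1\le M-1$ at some step. In any two consecutive epochs, every mobile token therefore passes from $>M-1$ to $\le M-1$.

In either case, Lemma 1 with $c=M-1$ shows that two epochs reduce the number of tokens with value $M$ by at least $R$. The total reduction is at least $\lceil\kappa\rceil R\ge Z$, a contradiction. ∎

*Proof of Theorem 1.* Divide time after step $0$ into successive shortest epochs. Condition on the history at the start of one of them. Every mobile token has a known next destination $X_0$, and the continuations $X_1,X_2,\dots$ are independent walks. Whatever the schedule, the token is pooled at each of $X_0,\dots,X_{t-1}$ within $tB$ steps. So the conditional expected length of the epoch is at most $B\mathcal C$.

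By Lemma 2, the spread falls within every $2\lceil\kappa\rceil+2\le4\kappa$ epochs until it is at most one. ∎

## Appendix B: Proof of Theorem 2

Divide time after step $0$ into *blocks* of $tB$ steps. All expectations for a block are conditional on the history at its start.

**Lemma 3.** *Let $I$ be a set of mobile tokens and $J$ a set of residents, both fixed at the start of a block. Suppose that one set contains at least a fraction $\beta$ of its class and the other has $x$ elements. Then the expected maximum number of disjoint pairs in $I\times J$ that meet during the block is at least $\frac{\eta\beta}2\min\{x,R\}$.*

*Proof.* For each mobile token, choose uniformly one of its next $t$ destinations, and then a uniform resident there. By (1), we can thin this choice so that each resident is chosen with probability exactly $\eta/R$. The choices are independent, and each token meets its chosen resident during the block.

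The residents in $J$ chosen by tokens of $I$ give disjoint pairs. Their expected number is
$$|J|\big(1-(1-\eta/R)^{|I|}\big)\ge\tfrac\eta2\,|J|\min\{|I|/R,1\}.$$
The claim follows because $N\ge R$. ∎

*Proof of Theorem 2.* A *stage* starts with extreme values $m,M$, where $M-m\ge2$. It ends with the first block after which one of them is absent. Put $\lambda=1/2$ if $M-m\ge3$, and $\lambda=\theta/2$ if $M-m=2$.

Let $a_1,a_2$ count the mobile tokens and the residents with value $M$. Let $b_1,b_2$ count the residents and the mobile tokens with value $m$. By Lemma 1, both
$$A=a_1+2a_2\qquad\text{and}\qquad A'=b_1+2b_2$$
are nonincreasing. Both are at most $2Z$.

An *upper event* is any of the following: a mobile token loses or acquires $M$; a resident loses $M$; or a resident passes from $<M-1$ to $\ge M-1$. By Lemma 1, the number of upper events is at most twice the decrease of $A$.

Suppose that a mobile token and a resident start a block with values $u,w$ and meet during it. By (2), one of them undergoes an upper event if
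$$(u=M,\ w\le M-2)\qquad\text{or}\qquad(u<M,\ w=M). \tag{3}$$
We classify each block by the first of the following cases that applies at its start.

*Case 1: at least $\lambda R$ residents are at most $M-2$.* Lemma 3 and the first alternative of (3) give at least $\frac{\eta\lambda}2\min\{a_1,R\}$ upper events in expectation. If $a_1>N/2$, this is at least $\eta\lambda R/4$. Otherwise, the second alternative also gives the lower bound $\frac\eta4\min\{a_2,R\}$. Since $\max\{a_1,a_2\}\ge A/3$, in both situations
$$\mathbb E[\text{decrease of }A]\ge\frac{\eta\lambda}{12}\min\{A,R\}. \tag{4}$$

*Case 2: at least $\lambda N$ mobile tokens are at least $m+2$.* The mirror argument gives (4) for $A'$.

*Case 3: $M-m=2$.* We have $|(a_1+a_2)-(b_1+b_2)|=Z|x^*-m-1|\ge2\lambda Z$. Also $a_1<\lambda N$ and $b_1<\lambda R$, because the first two cases fail.

If $a_1+a_2\ge2\lambda Z$, then $a_2\ge\lambda R$. The second alternative of (3) then gives at least $\eta\lambda R/4$ upper events in expectation, and (4) follows. Otherwise $b_1+b_2\ge2\lambda Z$, and the mirror argument gives (4) for $A'$.

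*Case 4: $M-m\ge3$.* More than half of the residents are at least $M-1$, and more than half of the mobile tokens are at most $m+1<M-1$. If such a pair meets, then by (2) the resident passes to $\le M-2$ or the mobile token passes to $\ge m+2$. Lemma 3 gives at least $\eta R/8$ such passages in expectation.

Each token makes at most one more such passage than passages in the reverse direction. By Lemma 1, there are at most $Z$ reverse passages during the stage. So the stage contains at most $2Z$ such passages, and hence at most $16\kappa/\eta$ blocks of this case in expectation.

To count the other blocks, put $g(x)=\sum_{i=1}^x1/\min\{i,R\}$. By (4), each of them reduces the nonincreasing quantity $g(A)+g(A')$ by at least $\eta\lambda/12$ in expectation. Since $g(2Z)\le1+\ln R+2\kappa$, a stage has $O((\kappa+\log R)/(\eta\lambda))$ blocks in expectation. There are at most $\Delta$ stages, and at most one has $M-m=2$. ∎

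## Appendix C: Proof of Theorem 3

*Part (a).* Let $H'$ be the maximal hitting time of the walk without self-loops, attained from $i$ to $j$. Each stay of the $P$-walk has mean length at most two, so $H\le2H'$. The loop-free hitting time $\tau$ from $i$ to $j$ satisfies $H'\le h+H'\,\mathbb P(\tau>h)$ for every integer $h\ge0$. Taking $h=\lfloor H'/2\rfloor$ gives $\mathbb P(\tau\ge H'/2)\ge1/2$.

Take $\rho_i=1$, $\rho_j=-1$, and all other inputs zero. Convergence requires all pieces to be zero. Node $j$ keeps a piece $-1$ until a piece $+1$ reaches it. Splitting creates no new piece $+1$, and the two initial ones follow independent loop-free walks until they are cancelled. With probability at least $1/4$, both walks need at least $H'/2$ moves to reach $j$. Each move takes $B$ steps.

*Part (b).* Let $\rho_j=\Delta$ for $0\le j<n/2$, and $\rho_j=0$ otherwise. Put $S=\lfloor\alpha\Delta n/100\rfloor$, and call the steps $sB,\dots,sB+B-1$ slot $s$. A mobile token fails to leave its node during a slot with probability $2^{-B}$. The probability that this ever happens in the first $S$ slots is at most $SZ2^{-B}\le1/50$. Assume that it does not.

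Each node then starts each slot with $2\alpha$ tokens. Let $y_j$ be their sum. The resident takes $w_j=\lfloor y_j/(2\alpha)\rfloor$ and retains it through the slot, since nothing arrives. So the next sums are $y_{j-1}-w_{j-1}+w_j$.

Put $\omega=e^{2\pi\mathrm i/n}$ and $p=1/(2\alpha)$. Let $F_s=\sum_j\omega^jy_j$ at the start of slot $s$. Then
$$F_{s+1}=\mu F_s+e_s,\qquad \mu=(1-p)\omega+p,\qquad |e_s|\le n|1-\omega|\le2\pi .$$
Moreover,
$$1\ge|\mu|\ge|\mu|^2=1-p(1-p)|1-\omega|^2\ge1-\frac{2\pi^2}{\alpha n^2},$$
and $|F_0|=2\alpha\Delta/\sin(\pi/n)\ge2\alpha\Delta n/\pi$. Since $\Delta\le n$, we have $|\mu|^S\ge0.8$. Hence
$$|F_S|\ge\Big(\frac{1.6}\pi-\frac{2\pi}{100}\Big)\alpha\Delta n>0.44\,\alpha\Delta n>\alpha n .$$
If all pieces differed by at most one, the $y_j$ would lie in an interval of length $2\alpha$, giving $|F_S|\le\alpha n$. Therefore $T\ge SB$. ∎

## Appendix D: Proof of Theorem 4

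In both parts, one node has input $1$, one has input $-1$, and the rest have input $0$. Mark the four nonzero pieces. Until two marked pieces of opposite signs share a pool, splitting only permutes pieces and the algorithm has not converged.

*Part (a).* Place the nonzero inputs at nodes $0$ and $n/2$. Arrange the $2n$ pieces on a cycle of $2n$ positions, with the $z_j$ pieces of node $j$ occupying an arc, and the arcs in ring order. One step can be realized as follows. Shuffle each arc uniformly. Then transfer the last $\mathrm{Bin}(z_j-1,\frac12)$ positions of arc $j$ to arc $j+1$. The arcs evolve independently of the shuffles.

At each step, $z_j-1$ is a sum of independent indicators with total mean one. It is at least $b=\lceil\ln n\rceil$ with probability at most $1/b!$. So with high probability, all arcs have length at most $b$ during the first $n^2$ steps. Condition on such a sequence of arcs.

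The position of a marked piece now evolves by matrices $\Pi_k$ that average over arcs. We use the exponential weight method [15]. Let $f$ be the cyclic distance from the piece's initial position, and let $Q=\mathrm{diag}(e^{\beta f})$, where $\beta>0$. On each arc, $Q^{-1}\Pi_kQ$ has rank one and norm
$$\big(\operatorname{avg}e^{2\beta f}\cdot\operatorname{avg}e^{-2\beta f}\big)^{1/2}\le e^{\beta^2b^2/2},$$
by Hoeffding's lemma. Thus the probability of being at position $x$ after $k$ shuffles is at most $\exp(-\beta f(x)+k\beta^2b^2/2)$.

Take $k_*=\lfloor n^2/(100b^3)\rfloor$ and $\beta=n/(3k_*b^2)$. For $k\le k_*$ and $f(x)\ge n/3$, this probability is at most $\exp(-n^2/(18k_*b^2))\le n^{-5}$. By a union bound, with high probability all four pieces stay within distance $n/3$ of their initial positions for $k_*$ steps. Opposite pieces start at distance at least $n-1$, so they do not share an arc during this time.

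*Part (b).* Let $L$ be large and even. Take $L$ cyclically ordered layers of $s=L^5$ nodes each, so $n=L^6$. Each node has edges to all other nodes in its own layer and the next. The walk enters any given layer anew within $2L$ expected steps, at a uniform node. Hence $H\le2Ls=2n$.

Place the nonzero inputs in layers $0$ and $L/2$. For a marked piece, let $X[k]$ count its *advances*, meaning transmissions to the next layer, through step $k$. Put $v=\gamma/50$, so that $B=\lceil1/v\rceil$. A message sent at step $k$ gets delay $B$ if it carries a marked piece with $X[k]>vk$. Every other message gets delay one.

An advance that leaves $X[k]>vk$ is followed by a wait of at least $1/v$ steps. By induction, $X[k]\le vk+1$ always. It suffices to show that, for a small constant $c>0$, with high probability all four pieces satisfy
$$X[k]\ge vk-L/8\qquad\text{for all }k\le e^{cL}. \tag{5}$$
Indeed, while (5) holds, opposite pieces are in different layers. Also, two marked pieces in one message have the same $X$. We work up to the first failure of (5). Mobile tokens have independent itineraries, as in Appendix A.

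*Every layer stays supplied.* In one step, each of the $n$ mobile tokens is addressed to a given node with probability at most $1/(2s)$. Except with probability $e^{-\Omega(L)}$, at most $2L$ are so addressed. For small $c$, we may therefore assume that all pools have at most $2BL+1$ tokens up to step $e^{cL}$.

Fix $k$ and put $k_0=(k-L^3)^+$. Only $O(L^4)=o(s)$ tokens share a pool with a marked piece during steps $k_0-B,\dots,k$. All other mobile tokens follow their itineraries without delay from step $k_0$ to step $k$.

If all mobile tokens did so, the number in a given layer at step $k$ would be a sum of independent indicators, given the history at $k_0$. Its mean would be $s$ if $k_0=0$. Otherwise the mean would be $(1+o(1))s$, because the layer walk has nontrivial eigenvalues of modulus at most $\cos(\pi/L)$. By a Chernoff bound, the sum is at least $3s/4$ except with probability $e^{-\Omega(s)}$.

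Thus, with high probability, at every step up to $e^{cL}$ each layer has at least $s/2$ mobile tokens in pools without marked pieces. We also stop at the first failure of this property.

*A late piece catches up.* Suppose that a marked piece is in a pool at step $k$, and $X[k-1]\le vk$. If it does not advance at step $k$, it is in a pool at step $k+1$. If it was carried by a mobile token, that pool has size at least two. If it was kept, a mobile token joins it with probability at least $1-(1-\frac1{2s})^{s/2}>\frac15$.

In a pool of size at least two, the piece is given to a mobile token with probability at least $\gamma$. This follows from two-sidedness if it is the only marked piece there. Otherwise it follows by breaking the tie between the two marked pieces at random. The token then advances with probability $1/2$. So the piece advances at step $k$ or $k+1$ with conditional probability at least $\gamma/10$.

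Finally, suppose that (5) first fails at step $k$, and let $k'<k$ be the last step at which the failing piece had $X[k']\ge vk'$. Then $h=k-k'\ge L/(8v)$, and the piece advanced fewer than $vh$ times after step $k'$. From step $k'+B$ on, it was late and in a pool at every step.

For fixed $k',k$, the probability of this is at most
$$\mathbb P\big(\mathrm{Bin}(\lfloor(h-B)/2\rfloor,\gamma/10)<vh\big).$$
The binomial mean is at least $2vh$ for large $L$, so this probability is $e^{-\Omega(L)}$. A union bound over the four pieces and $k',k\le e^{cL}$ proves (5) for small $c$. ∎

## Appendix E: Proof of Proposition 1

For $B=1$, we have $z_j\equiv1$. The sum $\sum_je^{2\pi\mathrm ij/n}y_j$ has initial modulus at least $\Delta n/\pi$, and its modulus is multiplied by $\cos(\pi/n)$ at each step. For $k\le n^2/25$, the largest error is therefore at least $\frac\Delta\pi\big(1-\frac{k\pi^2}{2n^2}\big)>\frac\Delta4$.

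For $B\ge3$, put $W=Bn/2$. Give node $j$ at step $k$ the phase $\phi=(k-Bj)\bmod Bn$, the *group* $\lfloor\phi/W\rfloor$, and the *lag* $\ell=\phi\bmod W$. Its message gets delay $\max\{1,B-\ell\}$. Initially, each group is a half of the ring, with lags $0,B,\dots,W-B$. Give input $0$ to group $0$ and input $\Delta$ to group $1$.

Mass evolves as the law of a walker that stays or is forwarded with equal probabilities. Forwarding preserves the group and changes the lag to $(\ell-B+1)^+$. Staying increases the lag by one, and the group changes only when the lag reaches $W$. Until then, $(3/2)^\ell$ increases by at most $1/4$ per move in expectation.

By optional stopping, a walker starting with lag $\ell$ changes group within $k$ steps with probability at most $((3/2)^\ell+k/4)(2/3)^W$. For $k\le\frac12(3/2)^W$, the mass that has ever left its initial group is therefore at most
$$\sum_{i\ge1}(2/3)^{Bi}+\frac n{16}\le\frac12+\frac n{16}\le\frac n8$$
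for each group.

So group $0$, including its messages in transit, has $z$-mass at least $3n/8$ originating in group $0$ and at most $n/8$ originating in group $1$. Some node or message therefore has ratio at most $\Delta/4$. The ratio of a message was its sender's estimate within the last $B$ steps, and $x^*=\Delta/2$. ∎
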